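# ERROR ESTIMATION FOR NONLINEAR COMPLEMENTARITY PROBLEMS ON BOXES VIA POINTWISE JACOBIANS

Claude

*Autonomous unpublished manuscript*

*We enclose the error of an approximate solution of a nonlinear complementarity problem in the convex hull of the solutions of linear systems, each formed from a single Jacobian. The mapping is locally Lipschitzian, the approximation and the solution lie in a compact box, and certain active principal minors are assumed positive. For P-matrix Jacobians, this gives the exact convex hull of all errors compatible with a set of Jacobians and a residual tolerance. It also proves a norm bound stated by Alefeld and Wang, provided that the domain is a box and the norm is orthant-monotonic. Neither restriction can be dropped: the bound fails on every other closed convex subset of the nonnegative orthant with interior points, and for every other norm it fails on some box.*

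**Keywords** Error bound; Gale–Nikaido theorem; H-matrix; Nonlinear complementarity problem; P-matrix.

**AMS Subject Classification** 90C33; 65G20; 26B10.

## 1. INTRODUCTION

For $f:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem $NCP(f)$ asks for a point $x^*$ with

$$x^*\ge0,\qquad f(x^*)\ge0,\qquad (x^*)^Tf(x^*)=0 .$$

If $\Delta=\operatorname{diag}(\delta_i)$ has positive diagonal, the solutions are the zeros of the natural residual

$$h_\Delta(x):=\min\{x,\Delta f(x)\}.$$

Our aim is to estimate the error $\hat x-x^*$ of an approximation $\hat x$ from its residual.

For $f(x)=Mx+q$ with a P-matrix $M$, Chen and Xiang [8] proved $\|\hat x-x^*\|\le K_I(M)\|h_I(\hat x)\|$, where

$$K_\Delta(A):=\max_{d\in[0,1]^n}\|(I-D+D\Delta A)^{-1}\|,\qquad D=\operatorname{diag}(d_i).$$

This constant has since been studied and estimated for many classes of matrices, see [9, 13, 14, 20]. Componentwise bounds for the linear problem are due to Wang and Yuan [19].

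Alefeld and Wang [3, Theorem 3.15] stated a nonlinear version. It asserts that

$$\|\hat x-x^*\|\le\sup_{u\in\mathcal D}K_\Delta(f'(u))\,\|h_\Delta(\hat x)\| \tag{1.1}$$

whenever $f$ is continuously differentiable, $\mathcal D$ contains the segment from $x^*$ to $\hat x$, and $f'(\mathcal D)$ is a bounded set of P-matrices. The attraction of (1.1) is that it involves one Jacobian at a time. By contrast, the interval methods in [2] and [3, Theorem 3.8] work with a convex set containing all slopes or Jacobians. Such a set may contain singular matrices even if every Jacobian is a P-matrix. Other nonlinear bounds use a band structure [4, 5] or the modulus of a uniform P-function [10, Chapter 6].

However, (1.1) is false in the stated generality. Write $s_+=\max\{s,0\}$ and take

$$f(x)=\begin{pmatrix}x_1+2(x_2-1)_+^2-2\\ x_2+2(x_1-1)_+^2-2\end{pmatrix},\qquad \mathcal D=\{x\ge0:\ x_1+x_2\le2\}.$$

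At each point of $\mathcal D$ the Jacobian is triangular with unit diagonal, so the constant in (1.1) is finite. Yet both $(2,0)^T$ and $(0,2)^T$ solve $NCP(f)$. The cause is a missing convex hull in the mean value theorem quoted in [3]. The results of [3] that use interval matrices are not affected.

In this article we prove a mean value theorem that does work with one Jacobian at a time. The convex hull is taken after the linear systems have been solved. The results are as follows.

- On a compact box we obtain a set enclosure of the error, uniqueness, and an existence test (Theorem 3.3). The mapping need only be locally Lipschitzian. The P-matrix assumption is replaced by positivity of the principal minors that are active along a homotopy.
- For P-matrix Jacobians on a box, the enclosure implies (1.1) for all orthant-monotonic norms, including the weighted $p$-norms (Theorem 3.5). It also determines the convex hull of the worst-case error set exactly (Theorem 3.6).
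- The dependence of error bounds on $\Delta$ was left open in [3, Remark 3.1]. For $\hat x\ge0$ and a compact set of P-matrix Jacobians, we determine the infimum over $\Delta$ of the best componentwise bound (Theorem 3.8).
- Among closed convex subsets of $\mathbb R^n_+$ with interior points, (1.1) holds only on boxes. It holds on all boxes only for orthant-monotonic norms (Theorems 5.2 and 5.3).

The qualitative ancestors of these results are the univalence theorem of Gale and Nikaido [12] and the uniqueness results of Megiddo and Kojima [16]. We extend a mapping from a box by projection, an idea of Mas-Colell [15] that also underlies Robinson's normal map [18]. Bal, Gong and Terzioglu [6] used such an extension to bound the Lipschitz constant of the inverse of a smooth P-function on a rectangle. Our treatment of nonsmooth mappings adapts the degree argument of Ball [7]. For smooth $f$ and $\mathcal D=\mathbb R^n$, (1.1) can also be deduced from Pourciau's version of Hadamard's theorem [17]. A convex domain on which the Gale–Nikaido theorem fails was given by Aleksandrov [1]. Theorem 5.2 shows that, among closed convex sets with interior points, it fails on all but the boxes.

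Section 2 collects the tools. Section 3 contains the enclosure and its consequences, and Section 4 specializes them to H-matrices. Examples and the two converse theorems are in Section 5, followed by some remarks in Section 6.

## 2. PRELIMINARIES AND NOTATIONS

Inequalities, absolute values, minima and maxima of vectors are componentwise. We put $\mathcal I=\{1,\dots,n\}$ and $\mathbf 1=(1,\dots,1)^T$, and write $\operatorname{co}$ for the convex hull. A *box* is a product of nonempty closed intervals, which may be unbounded.

For $\tau\subseteq\mathcal I$, let $\bar\tau$ be its complement and $P_\tau$ the diagonal matrix with ones in the positions $\tau$ and zeros elsewhere. A norm is *orthant-monotonic* if $\|P_\tau x\|\le\|x\|$ for all $x$ and $\tau$. Matrix norms are operator norms.

The set $\mathcal P_n$ of P-matrices consists of the matrices whose principal minors are all positive. An M-matrix has nonpositive off-diagonal entries and a nonnegative inverse. Its principal submatrices are M-matrices, and so is every entrywise larger matrix with nonpositive off-diagonal entries. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We write $A\in\mathcal H_n^+$ if $A$ has positive diagonal and $\langle A\rangle$ is an M-matrix. It is well known that $\mathcal H_n^+\subseteq\mathcal P_n$.

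For $\gamma\subseteq\mathcal I$ put

$$J_\gamma(A):=P_{\bar\gamma}+P_\gamma A .$$

Then $\det J_\gamma(A)=\det A_{\gamma\gamma}$, where the empty determinant is $1$. The following vertex property is known, compare [9, 20].

**Lemma 2.1.** *For $A\in\mathcal P_n$ and any norm, $K_\Delta(A)=\max_\gamma\|J_\gamma(\Delta A)^{-1}\|$.*

*Proof.* The determinant and the adjugate of $I-D+D\Delta A$ are affine in each $d_i$. The determinant is positive at the vertices of $[0,1]^n$, hence on the whole cube. So the inverse is a convex combination of the inverses at $d_i=0$ and $d_i=1$. Apply this to each $i$ in turn. □

Throughout, $f$ is locally Lipschitzian. We denote by $\partial_Bf(u)$ the set of all limits of $f'(u^k)$, where $u^k\to u$ and $f$ is differentiable at $u^k$. No convex hull is taken. This set is nonempty, and $\partial_Bf$ is locally bounded with closed graph. For continuously differentiable $f$ it equals $\{f'(u)\}$. We write $\partial_Bf(\mathcal D)$ for the union over $u\in\mathcal D$.

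We use three standard facts about a Lipschitzian mapping $H:\mathbb R^m\to\mathbb R^m$; see [11].

1. *Area formula.* $H$ maps null sets to null sets, and for measurable $\psi\ge0$,
$$\int\psi\,|\det H'|\,dz=\int\sum_{z\in H^{-1}(y)}\psi(z)\,dy .$$
2. *Degree formula.* If $\Omega$ is an open ball, then for almost every $y\notin H(\partial\Omega)$,
$$\deg(H,\Omega,y)=\sum_{z\in\Omega\cap H^{-1}(y)}\operatorname{sign}\det H'(z).$$
3. *Piola identity.* For every compactly supported Lipschitzian scalar function $\psi$, with derivative written as a row, $\int\psi'\operatorname{adj}H'\,dz=0$.

**Lemma 2.2.** *Let $H:\mathbb R^m\to\mathbb R^m$ and $\Psi:\mathbb R^m\to\mathbb R^n$ be Lipschitzian, with $H(z)-z$ bounded. Let $V\subseteq\mathbb R^m$ be open and convex, let $U=H^{-1}(V)$, and let $\mathcal T$ be a compact convex set of $n\times m$ matrices. Suppose that*

$$\det H'(z)>0\quad\text{and}\quad\Psi'(z)H'(z)^{-1}\in\mathcal T\qquad\text{for almost every }z\in U .$$

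*Then $\Psi(z)-\Psi(\tilde z)\in\mathcal T\,(H(z)-H(\tilde z))$ for all $z,\tilde z\in U$.*

*Proof.* The mapping $H$ is proper. By the linear homotopy to the identity, its degree at any given point is $1$ on all sufficiently large balls.

For almost every $y\in V$, the determinant of $H'$ exists and is positive at every preimage of $y$. By the degree formula, almost every $y\in V$ therefore has exactly one preimage $G(y)$. By properness, $G$ is locally bounded and continuous on the set of such $y$. Hence $\Psi\circ G$ is locally integrable on $V$.

Let $\chi\in C_c^\infty(V)$. Then $\chi\circ H$ is Lipschitzian with compact support in $U$. The area formula, and the Piola identity for the functions $\Psi_i\cdot(\chi\circ H)$, give

$$
\begin{aligned}
\int_V\Psi(G(y))\,\chi'(y)\,dy
&=\int_U\Psi\,\chi'(H)\det H'\,dz
=\int_U\Psi\,(\chi\circ H)'\operatorname{adj}H'\,dz\\
&=-\int_U\chi(H)\,\Psi'\operatorname{adj}H'\,dz
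=-\int_V\chi(y)\,\bigl(\Psi'(H')^{-1}\bigr)(G(y))\,dy .
\end{aligned}
$$

So $\Psi\circ G$ has a weak derivative with values in $\mathcal T$, and it agrees almost everywhere with a Lipschitzian function $\Gamma$ on $V$. Near any segment in $V$, sufficiently fine mollifications of $\Gamma$ have their derivatives in $\mathcal T$. Integrating along the segment and passing to the limit gives

$$\Gamma(y)-\Gamma(\tilde y)\in\mathcal T(y-\tilde y)\qquad(y,\tilde y\in V).$$

Since $\det H'>0$ almost everywhere in $U$, the area formula shows that preimages of null sets are null in $U$. Thus $\Gamma\circ H=\Psi$ almost everywhere in $U$, and everywhere in $U$ by continuity. □

## 3. ERROR ESTIMATION FOR *NCP(f)*

It is useful to measure the defect of $\hat x$ without fixing a scaling.

**Definition 3.1.** A *residual pair* for $\hat x$ is a pair $(p,w)\in\mathbb R^n\times\mathbb R^n$ such that

$$\min\{\hat x-p,\ f(\hat x)-w\}=0 .$$

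For every $\Delta$, the *natural pair* $(h_\Delta(\hat x),\Delta^{-1}h_\Delta(\hat x))$ is a residual pair.

Fix a residual pair and a compact box $\mathcal D=[\underline x,\overline x]$ containing $\hat x$. Put

$$F(t,u):=\min\{u-tp,\ f(u)-tw\}.$$

Then $F(1,\hat x)=0$, and the zeros of $F(0,\cdot)$ are the solutions of $NCP(f)$. For intermediate $t$ the zeros may leave $\mathcal D$, where we know nothing about $f$. We therefore allow coordinates to rest on the boundary of $\mathcal D$.

**Definition 3.2.** A *state* is a point $(t,u)\in[0,1]\times\mathcal D$ together with a partition of $\mathcal I$ into possibly empty sets $\alpha,\gamma,\nu$ such that

- for $i\in\alpha$: $u_i=tp_i$ and $f_i(u)\ge tw_i$;
- for $i\in\gamma$: $f_i(u)=tw_i$ and $u_i\ge tp_i$;
- for $i\in\nu$: either $u_i=\underline x_i$ and $F_i(t,u)\ge0$, or $u_i=\overline x_i$ and $F_i(t,u)\le0$.

With a state and a matrix $A\in\partial_Bf(u)$ we associate the linear system

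$$\zeta_\alpha=p_\alpha,\qquad (A\zeta)_\gamma=w_\gamma,\qquad \zeta_\nu=0 . \tag{3.1}$$

Our main result is the following.

**Theorem 3.3.** *Let $f$ be locally Lipschitzian, let $\mathcal D=[\underline x,\overline x]$ be a compact box, and let $(p,w)$ be a residual pair for $\hat x\in\mathcal D$. Suppose that*

$$\det A_{\gamma\gamma}>0\quad\text{for every state }(t,u,\alpha,\gamma,\nu)\text{ and every }A\in\partial_Bf(u). \tag{3.2}$$

*Let $E$ be the convex hull of the solutions of all the associated systems (3.1). Then:*

1. *$NCP(f)$ has at most one solution $x^*$ in $\mathcal D$, and any such solution satisfies*
$$\hat x-x^*\in E .$$
2. *A solution in $\mathcal D$ exists if every $y\in\hat x-E$ satisfies $y_i<\overline x_i$ for all $i$, and $y_i>\underline x_i$ for all $i$ with $\underline x_i>0$.*
3. *If $\hat x$ and $\hat x-E$ lie in the interior of $\mathcal D$, then $\nu=\emptyset$ in every state.*

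*Proof.* We first show that any two states, at $(t,u)$ and $(\tilde t,\tilde u)$, satisfy

$$u-\tilde u\in(t-\tilde t)E . \tag{3.3}$$

*Step 1: an extension to the whole space.* Let $\pi$ be the componentwise projection onto $\mathcal D$, and let $c(t)$ be the projection of $t$ onto $[-1,2]$. For $b\in\mathbb R^n$ define on $\mathbb R\times\mathbb R^n$

$$H_b(t,z):=\Bigl(t,\ \min\{\pi z-c(t)p,\ f(\pi z+b)-c(t)w\}+z-\pi z\Bigr),\qquad\Psi(t,z):=\pi z .$$

These mappings are Lipschitzian. The difference between $H_b$ and the identity is bounded, uniformly for $\|b\|\le1$.

The shift $b$ is needed because $f$ may fail to be differentiable on a whole face of $\mathcal D$. For each $z$, Rademacher's theorem shows that $f$ is differentiable at $\pi z+b$ for almost every $b$. By Fubini's theorem, almost every $b$ is *admissible*, meaning that $f$ is differentiable at $\pi z+b$ for almost every $z$.

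*Step 2: the derivative.* Call $(t,z)\in(-1,2)\times\mathbb R^n$ *regular for $b$* if no $z_i$ equals $\underline x_i$ or $\overline x_i$, and both $A=f'(\pi z+b)$ and $H_b'(t,z)$ exist. For admissible $b$, almost every point of this strip is regular.

At a regular point choose, for each $i$, an argument that attains the minimum in $H_b$. Its derivative equals that of the minimum, because their difference is nonnegative and vanishes at the point. Let $\beta$ be the set of indices at which the second argument is chosen, and put

$$\nu=\{i:z_i\notin[\underline x_i,\overline x_i]\},\qquad\gamma=\beta\setminus\nu,\qquad\alpha=\bar\beta\setminus\nu .$$

Then $H_b'=B$ and $\Psi'=R$, where

$$B=\begin{pmatrix}1&0\\-P_{\bar\beta}\,p-P_\beta w&\ J_\beta(A)P_{\bar\nu}+P_\nu\end{pmatrix},\qquad R=\begin{pmatrix}0&P_{\bar\nu}\end{pmatrix}. \tag{3.4}$$

Expanding along the columns in $\nu$ and the rows in $\alpha$ gives $\det B=\det A_{\gamma\gamma}$. If this number is nonzero and $B(1,\xi)=(1,0)$, then the rows in $\alpha\cup\gamma$ say that $\zeta=P_{\bar\nu}\xi$ solves (3.1). So the first column of $RB^{-1}$ is the solution of (3.1).

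Let $\mathcal K$ be the set of all pairs (3.4) formed from a state, a matrix $A\in\partial_Bf(u)$, and a set $\beta$ with $\beta\setminus\nu=\gamma$. The conditions defining a state are closed, so $\mathcal K$ is compact. By (3.2), $\det B>0$ on $\mathcal K$. Hence

$$\mathcal T:=\operatorname{co}\{RB^{-1}:(B,R)\in\mathcal K\}$$

is compact, and $E$ is the set of first columns of its elements. Let $\mathcal T_\eta$ be the closed $\eta$-neighborhood of $\mathcal T$. Let $V_\varepsilon$ be the open $\varepsilon$-neighborhood of the segment $[0,1]\times\{0\}$. Both sets are convex.

*Step 3: localization.* We claim that for each $\eta>0$ there is $\varepsilon\in(0,1)$ with the following property. If $\|b\|<\varepsilon$, the point $(t,z)$ is regular for $b$, and $H_b(t,z)\in V_\varepsilon$, then

$$\det H_b'(t,z)>0,\qquad\Psi'(t,z)H_b'(t,z)^{-1}\in\mathcal T_\eta . \tag{3.5}$$

Otherwise there are $b^k\to0$ and points $(t_k,z^k)$, regular for $b^k$, that violate (3.5) and whose images under $H_{b^k}$ approach the segment. These points are bounded. After passing to a subsequence, $\beta$ and $\nu$ are constant,

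$$(t_k,z^k)\to(t,z),\qquad f'(\pi z^k+b^k)\to A\in\partial_Bf(u),\qquad u:=\pi z .$$

In the limit, $t\in[0,1]$ and $F(t,u)=u-z$.

For $i\notin\nu$ we have $z_i=u_i$. Thus $F_i(t,u)=0$, and the chosen argument still attains the minimum. For $i\in\nu$ we have $z_i\le\underline x_i$ or $z_i\ge\overline x_i$, which gives the third condition of Definition 3.2. So $(t,u,\alpha,\gamma,\nu)$ is a state, and the pairs (3.4) converge to an element of $\mathcal K$. Then (3.5) holds for large $k$, a contradiction.

*Step 4: proof of (3.3).* For a state at $(t,u)$ put $z=u-F(t,u)$. Then $\pi z=u$ and $H_0(t,z)=(t,0)$. Define $\tilde z$ in the same way for the second state.

Fix $\eta>0$ and take $\varepsilon$ from Step 3. For all sufficiently small admissible $b$, both $H_b(t,z)$ and $H_b(\tilde t,\tilde z)$ lie in $V_\varepsilon$. Lemma 2.2 gives

$$u-\tilde u\in\mathcal T_\eta\bigl(H_b(t,z)-H_b(\tilde t,\tilde z)\bigr).$$

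Letting first $b\to0$ and then $\eta\to0$, we obtain (3.3) by compactness.

*Step 5: the three assertions.* The point $(1,\hat x)$ carries a state with $\nu=\emptyset$. So does $(0,x^*)$ for every solution $x^*\in\mathcal D$. Assertion 1 now follows from (3.3), uniqueness being the case $t=\tilde t=0$.

By Brouwer's theorem there is $u\in\mathcal D$ with $u=\pi(u-F(0,u))$. If $F_i(0,u)<0$, then $u_i=\overline x_i$. If $F_i(0,u)>0$, then $\underline x_i=u_i\ge F_i(0,u)>0$. Hence $(0,u)$ carries a state with $\nu=\{i:F_i(0,u)\ne0\}$, and $u\in\hat x-E$ by (3.3). The hypothesis of assertion 2 excludes both cases, so $F(0,u)=0$.

Finally, every state satisfies $u\in t\hat x+(1-t)(\hat x-E)$. Under the hypothesis of assertion 3, $u$ is an interior point, so $\nu=\emptyset$. □

**Remark 3.4.** The states need not be known. It suffices to check (3.2) on any family of points and partitions that contains them, and to use the resulting larger set in place of $E$. Candidates can be discarded by interval evaluation of the conditions in Definition 3.2.

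Suppose that $f$ is continuously differentiable, the natural pair is used, and assertion 3 applies. Then every system (3.1) reads $J_\gamma(\Delta f'(u))\zeta=h_\Delta(\hat x)$ and belongs to the interval system of [3, Theorem 3.8]. In this case $E$ lies in every interval enclosure of that system's solution set.

For P-matrices, (3.2) holds automatically.

**Theorem 3.5.** *Let $f$ be locally Lipschitzian, let a box $\mathcal D$ contain $\hat x$ and a solution $x^*$, and suppose $\partial_Bf(\mathcal D)\subseteq\mathcal A\subseteq\mathcal P_n$. Then for every residual pair*

$$\hat x-x^*\in\operatorname{co}\bigl\{J_\gamma(A)^{-1}(P_\alpha p+P_\gamma w):\ A\in\mathcal A,\ \alpha\cap\gamma=\emptyset\bigr\}. \tag{3.6}$$

*In particular, for every $\Delta$,*

$$\hat x-x^*\in\operatorname{co}\bigl\{J_\gamma(\Delta A)^{-1}P_\tau h_\Delta(\hat x):\ A\in\mathcal A,\ \gamma\subseteq\tau\subseteq\mathcal I\bigr\}. \tag{3.7}$$

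*Suppose also that $K:=\sup_{A\in\mathcal A}K_\Delta(A)$ is finite. If the norm is orthant-monotonic, or if $\mathcal D=\mathbb R^n$, then*

$$\|\hat x-x^*\|\le K\,\|h_\Delta(\hat x)\| . \tag{3.8}$$

*Proof.* Apply Theorem 3.3 on a compact subbox containing $\hat x$ and $x^*$. This gives (3.6), and the natural pair gives (3.7). For an orthant-monotonic norm, (3.8) follows from (3.7).

Now let $\mathcal D=\mathbb R^n$ and let the norm be arbitrary. Whichever compact box is used, the elements of $E$ have norm at most $K\max_\tau\|P_\tau h_\Delta(\hat x)\|$. For a sufficiently large box, assertion 3 of Theorem 3.3 therefore applies. Only $\tau=\mathcal I$ then occurs in (3.7), and (3.8) follows. □

Thus any estimate of the Chen–Xiang constant, such as those in [13, 14], can be applied to each Jacobian separately. Its auxiliary parameters may change from point to point. The next theorem shows that passing from linear to nonlinear problems costs nothing in the worst case.

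**Theorem 3.6.** *Fix $\Delta$.*

1. *Let $\mathcal A\subseteq\mathcal P_n$, and let $[h]$ be an interval vector containing $0$. Let $\mathcal E$ be the set of all errors $\hat x-x^*$ that occur for some $f,\mathcal D,\hat x,x^*$ as in Theorem 3.5 with $h_\Delta(\hat x)\in[h]$. Then*
$$\operatorname{co}\mathcal E=\operatorname{co}\{J_\gamma(\Delta A)^{-1}y:\ A\in\mathcal A,\ \gamma\subseteq\mathcal I,\ y\in[h]\}.$$
2. *Let $f$ be continuously differentiable with P-matrix Jacobians on a box $\mathcal D$ with interior points, and let the norm be orthant-monotonic. Then $\sup_{u\in\mathcal D}K_\Delta(f'(u))$ is the least constant for which (3.8) holds for all translates $x\mapsto f(x+a)+q$ on $\mathcal D-a$. If the supremum is infinite, there is no such constant.*

*Proof.* 1. The inclusion "$\subseteq$" follows from (3.7), since $P_\tau[h]\subseteq[h]$. Conversely, let $\zeta=J_\gamma(\Delta A)^{-1}y$. For $m>0$ put

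$$x^*=mP_\gamma\mathbf 1,\qquad f(x)=A(x-x^*)+mP_{\bar\gamma}\mathbf 1,\qquad\hat x=x^*+\zeta .$$

Then $x^*$ solves $NCP(f)$, and $h_\Delta(\hat x)=y$ for large $m$. So $\zeta\in\mathcal E$.

2. The supremum, if finite, is a valid constant by Theorem 3.5. Given an interior point $u$ of $\mathcal D$ and a set $\gamma$, take $a=u-P_\gamma\mathbf 1$ and $q=P_{\bar\gamma}\mathbf 1-f(u)$. The translate has the strictly complementary solution $x^*=P_\gamma\mathbf 1$. Its residual is differentiable there, with derivative $J_\gamma(\Delta f'(u))$. Letting $\hat x\to x^*$ from all directions shows that any valid constant is at least $\|J_\gamma(\Delta f'(u))^{-1}\|$. Lemma 2.1 and continuity in $u$ finish the proof. □

In particular, for smooth $f$, no constant that depends only on a Lipschitz constant and a uniform P-function modulus can be smaller, since these two quantities are unchanged by translation.

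**Remark 3.7.** Let $f$ be continuously differentiable with P-matrix Jacobians on a compact box. Since $\mathcal P_n$ is open, the box can be divided into finitely many subboxes on which the interval hulls $[A]_k$ of $f'$ lie in $\mathcal P_n$. By (3.6), the error lies in the convex hull of the solution sets of the interval systems

$$J_\gamma([A]_k)\,\zeta=P_{\bar\gamma}\,([0,1]\,p)+P_\gamma w,\qquad\gamma\subseteq\mathcal I .$$

None of these systems contains a singular matrix. For the single interval system of [3], regularity is guaranteed under an H-matrix assumption and can fail for P-matrices [3, Theorem 3.11 and Remark 3.13].

We turn to the choice of $\Delta$. For a compact set $\mathcal A\subseteq\mathcal P_n$ and vectors $a,b\ge0$ define

$$\rho(a,b):=\max_{A\in\mathcal A,\ \gamma\subseteq\mathcal I}|J_\gamma(A)^{-1}|\,(P_{\bar\gamma}a+P_\gamma b).$$

By (3.6), $|\hat x-x^*|\le\rho(|p|,|w|)$ for every residual pair. The natural pair gives the bound

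$$r(\Delta):=\rho\bigl(|h_\Delta(\hat x)|,\ \Delta^{-1}|h_\Delta(\hat x)|\bigr).$$

By Theorem 3.6, this is the best componentwise bound that uses only $\mathcal A$ and the tolerance $[h]=[-|h_\Delta(\hat x)|,|h_\Delta(\hat x)|]$. We compare it with bounds obtained by splitting the indices, a device used for linear problems in [19].

**Theorem 3.8.** *In the setting of (3.6), let $\mathcal A$ be compact and $\hat x\ge0$. For $\sigma\subseteq\{i:f_i(\hat x)>0\}$ put*

$$r^\sigma:=\rho\bigl(P_\sigma\hat x,\ P_{\bar\sigma}|f(\hat x)|\bigr).$$

*Then $|\hat x-x^*|\le r^\sigma$. For every $\Delta$, the set $\sigma=\{i:\hat x_i<\delta_if_i(\hat x)\}$ satisfies $r^\sigma\le r(\Delta)$. Moreover,*

$$\inf_\Delta r_k(\Delta)=\min_\sigma r_k^\sigma\qquad(k=1,\dots,n).$$

*Proof.* The pair $(P_\sigma\hat x,P_{\bar\sigma}f(\hat x))$ is a residual pair, which proves the first claim.

For the set $\sigma$ determined by $\Delta$, the residual $h_\Delta(\hat x)$ equals $\hat x$ on $\sigma$ and $\Delta f(\hat x)$ on $\bar\sigma$. Since $\rho$ is monotone in both arguments, $r^\sigma\le r(\Delta)$.

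Conversely, fix $\sigma$, and let $\delta_i\to\infty$ on $\sigma$ and $\delta_i\to0$ on $\bar\sigma$. On $\sigma$ we eventually have $(h_\Delta(\hat x))_i=\hat x_i$. On $\bar\sigma$ we have $|(h_\Delta(\hat x))_i|\le\delta_i|f_i(\hat x)|$, because $\hat x_i\ge0$. Monotonicity and continuity of $\rho$ give $\limsup r(\Delta)\le r^\sigma$. □

For this bound, then, the only useful effect of a scaling is to select the set $\sigma$.

## 4. THE SPECIAL CASES OF H-MATRICES AND *ALCP*(Φ, *M*)

For H-matrices the index sets need not be enumerated. The next theorem carries bounds of the type given by Wang and Yuan [19] over to nonlinear problems. The new feature is that the comparison vector may depend on the Jacobian.

**Theorem 4.1.** *Let $f$ be locally Lipschitzian, let a box $\mathcal D$ contain $\hat x$ and a solution $x^*$, and suppose $\partial_Bf(\mathcal D)\subseteq\mathcal H_n^+$. Let $(p,w)$ be a residual pair. For each $A\in\partial_Bf(\mathcal D)$ choose a vector $r_A$ with*

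$$r_A\ge|p|,\qquad\langle A\rangle r_A\ge|w| .$$

*Then $|\hat x-x^*|\le\sup_Ar_A$.*

*Proof.* Let $\zeta=J_\gamma(A)^{-1}(P_\alpha p+P_\gamma w)$ with $\alpha\cap\gamma=\emptyset$, and put $y=r_A-|\zeta|$. Then $y_{\bar\gamma}\ge0$. From $(A\zeta)_\gamma=w_\gamma$ we get $(\langle A\rangle|\zeta|)_\gamma\le|w_\gamma|$, so $(\langle A\rangle y)_\gamma\ge0$. Hence

$$\langle A\rangle_{\gamma\gamma}\,y_\gamma\ge-\langle A\rangle_{\gamma\bar\gamma}\,y_{\bar\gamma}\ge0 .$$

As $\langle A\rangle_{\gamma\gamma}$ is an M-matrix, $y_\gamma\ge0$. Thus $|\zeta|\le r_A$, and (3.6) gives the result. □

**Corollary 4.2.** *In Theorem 4.1, let $\mathcal D$ be the union of boxes $\mathcal D_1,\dots,\mathcal D_N$. Let $C_k$ be M-matrices with diagonal parts $\Lambda_k$ such that $\langle A\rangle\ge C_k$ for all $A\in\partial_Bf(\mathcal D_k)$. Then*

$$|\hat x-x^*|\le\max_{1\le k\le N}\ C_k^{-1}\max\{\Lambda_k|p|,\ |w|\}. \tag{4.1}$$

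*Proof.* The $k$th vector $r$ on the right is nonnegative. Therefore $\Lambda_kr\ge C_kr\ge\Lambda_k|p|$, and $\langle A\rangle r\ge C_kr\ge|w|$ for $A\in\partial_Bf(\mathcal D_k)$. □

The bound (4.1) costs one linear system per subbox. If $f$ is continuously differentiable and $\mathcal D$ is compact, suitable matrices $C_k$ exist for every sufficiently fine subdivision, because the M-matrices are open among the matrices with nonpositive off-diagonal entries. In [3, Theorem 3.11], a single interval matrix containing all the Jacobians has to lie in $\mathcal H_n^+$.

The almost linear problem $ALCP(\Phi,M)$ has $f(x)=Mx+\Phi(x)$ with $\Phi(x)=(\Phi_i(x_i))$. Here one box suffices.

**Corollary 4.3.** *Let $M\in\mathcal H_n^+$ have diagonal part $\Lambda$. Let $\Phi$ be continuously differentiable, with $\Phi'\ge\Phi_1'\ge0$ on a box containing $\hat x$ and a solution $x^*$, where $\Phi_1'$ is a constant diagonal matrix. Then*

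$$|\hat x-x^*|\le(\langle M\rangle+\Phi_1')^{-1}\,\bigl|\min\{(\Lambda+\Phi_1')\hat x,\ f(\hat x)\}\bigr| . \tag{4.2}$$

*Proof.* Use (4.1) with $N=1$ and the natural pair for $\Delta=(\Lambda+\Phi_1')^{-1}$. □

**Remark 4.4.** The bound of [3, Theorem 4.6], for $p$-norms, also uses a diagonal upper bound $\Phi_2'$ for $\Phi'$. It reads

$$\|(\langle M\rangle+\Phi_1')^{-1}W\|\,\|h_\Delta(\hat x)\|,\qquad W=\max\{\Lambda+\Phi_2',\Delta^{-1}\}. \tag{4.3}$$

For real $s,t$ and $a,b\ge1$ we have $|\min\{as,bt\}|\ge|\min\{s,t\}|$. Hence

$$W|h_\Delta(\hat x)|\ge|\min\{(\Lambda+\Phi_1')\hat x,f(\hat x)\}|,$$

and the norm of the right side of (4.2) is at most (4.3) for every $\Delta$.

Now put $\Delta^*=(\Lambda+\Phi_2')^{-1}$ and $\Delta=\epsilon\Delta^*$. Then (4.3) is a constant multiple of $\max\{1,1/\epsilon\}\|h_{\epsilon\Delta^*}(\hat x)\|$. By the same inequality it is smallest at $\epsilon=1$. This proves an observation made numerically in [3, Section 6].

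## 5. EXAMPLES AND COUNTEREXAMPLES

**Example 5.1. A Singular Matrix in the Convex Hull.** Let $a(s)=4(s-1)_+^2$, $b(s)=4(1-s)_+^2$, $\mathcal D=[0,1]^2\times[0,2]$, and

$$f(x)=\bigl(x_1-a(x_3)x_2,\ \ x_2-b(x_3)x_1,\ \ x_3\bigr)^T+q .$$

The matrix

$$\tfrac14f'(0,0,0)+\tfrac12f'(0,0,1)+\tfrac14f'(0,0,2)=\begin{pmatrix}1&-1&0\\-1&1&0\\0&0&1\end{pmatrix}$$

is singular. So every convex enclosure of $f'(\mathcal D)$ contains a singular matrix, whatever scaling or preconditioner is used.

Divide $\mathcal D$ at $x_3=1$. On the two halves we may take

$$C_1=\begin{pmatrix}1&0&0\\-4&1&-8\\0&0&1\end{pmatrix},\qquad C_2=\begin{pmatrix}1&-4&-8\\0&1&0\\0&0&1\end{pmatrix}.$$

For all $q$, all $\hat x\in\mathcal D$ and any solution $x^*\in\mathcal D$, Corollary 4.2 gives

$$|\hat x-x^*|\le\begin{pmatrix}1&4&8\\4&1&8\\0&0&1\end{pmatrix}|h_I(\hat x)| .$$

The resulting constant in the maximum norm is $13$. Since $\|f'(0,1,2)^{-1}\|_\infty=13$, it is optimal in the sense of Theorem 3.6.

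We now show that the restrictions on the domain and on the norm in Theorem 3.5 are necessary.

**Theorem 5.2.** *Let $\mathcal D\subseteq\mathbb R_+^n$ be closed and convex, with interior points, and suppose that it is not a box. Then there is $f\in C^\infty(\mathbb R^n,\mathbb R^n)$ with bounded derivative such that*

- *every principal minor of $f'(u)$ equals $1$ for all $u\in\mathcal D$;*
- *$f$ has two distinct zeros in the interior of $\mathcal D$.*

*Consequently, (1.1) fails on $\mathcal D$ for every $\Delta$ and every norm.*

*Proof.* Let $U$ be the interior of $\mathcal D$, so that $\mathcal D=\overline U$. Let the open interval $U_i$ be the projection of $U$ onto the $i$th axis. If $\prod U_i$ were contained in $\mathcal D$, then $\mathcal D$ would be its closure, which is a box. So there is $c\in\prod U_i$ with $c\notin\mathcal D$.

Choose $v$ with $v^Tx<v^Tc$ for all $x\in\mathcal D$, and signs $\sigma_i=\pm1$ with $\sigma_iv_i\ge0$. Put

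$$L_i=\{t\in\mathbb R:\sigma_i(t-c_i)>0\},\qquad O_\tau=\{x:\ x_i\in L_i\text{ for all }i\in\tau\}.$$

Then $O_{\mathcal I}\cap\mathcal D=\emptyset$. Let $\tau$ be minimal under inclusion with $O_\tau\cap\mathcal D=\emptyset$. Since $c_i\in U_i$ for each $i$, the set $\tau$ has at least two elements.

Fix $k\in\tau$. By minimality, the open sets $O_{\tau\setminus\{k\}}$ and $O_{\{k\}}$ meet $\mathcal D$, and hence meet $U$. Choose

$$a\in U\cap O_{\tau\setminus\{k\}},\qquad b\in U\cap O_{\{k\}},\qquad a_i\ne b_i\ \text{ for all }i .$$

Let $s:\mathcal I\to\tau$ permute $\tau$ in a single cycle, and put $s(j)=k$ for $j\notin\tau$. For each $j$, at least one of the distinct numbers $a_{s(j)}$, $b_{s(j)}$ lies in $L_{s(j)}$. So there is $\psi_j\in C_c^\infty(\mathbb R)$, supported in $L_{s(j)}$, with

$$\psi_j(a_{s(j)})-\psi_j(b_{s(j)})=b_j-a_j .$$

Define

$$f_j(x):=x_j-a_j+\psi_j(x_{s(j)})-\psi_j(a_{s(j)}).$$

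Then $f(a)=f(b)=0$, and $f'$ is bounded with unit diagonal.

In the expansion of a principal minor of $f'(u)$, the only permutation other than the identity that can contribute is the cycle on $\tau$. Its contribution is $\pm\prod_{j\in\tau}\psi_j'(u_{s(j)})$, which vanishes unless $u\in O_\tau$. So all principal minors equal $1$ on $\mathcal D$.

By Lemma 2.1 and Cramer's rule, the constant in (1.1) is finite. Both $a$ and $b$ solve $NCP(f)$. With $x^*=a$ and $\hat x=b$, the right side of (1.1) is zero and the left side is not. □

**Theorem 5.3.** *Fix $\Delta$ and a norm that is not orthant-monotonic. Then (1.1) fails for some compact box $\mathcal D\subseteq\mathbb R_+^n$ and some $f\in C^\infty(\mathbb R^n,\mathbb R^n)$ with P-matrix Jacobians on $\mathcal D$.*

*Proof.* Every $P_\tau$ is a product of projections that delete one coordinate. One of these has norm greater than $1$, say the one deleting coordinate $n$. In particular $n\ge2$. We write vectors as $z=(\tilde z,z_n)$ with $\tilde z\in\mathbb R^{n-1}$.

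*Step 1: the construction.* Choose $r$ with $\|r\|<1<\|(\tilde r,0)\|$. By the Hahn–Banach theorem there is a functional $\ell(z)=\lambda^T\tilde z+\mu z_n$ of dual norm less than $1$ with $\lambda^T\tilde r>1$. After perturbing and rescaling it, we may assume that

$$|\ell(z)|\le\|z\|\ \text{ for all }z,\qquad\lambda^T\tilde r=1,\qquad\lambda_i\ne0\ \text{ for all }i .$$

Put $v=\lambda/(\lambda^T\lambda)$ and $C=I_{n-1}-v\lambda^T$. The matrix $C$ is an orthogonal projection whose kernel is spanned by $v$, and $v$ has no zero entry. Hence all proper principal submatrices of $C$ are positive definite.

Let $c_0=\max_{\|z\|\le1}|z_n|$. Choose a smooth $\theta\ge0$ with support in $(0,\eta)\subseteq(0,1)$ and integral $1$. Define

$$\kappa=1+|\mu|\,(|r_n|+c_0)\frac{\theta}{1+\theta},\qquad\Theta(t)=\int_0^t\theta,\qquad\Xi(t)=\int_0^t\kappa .$$

Then $\Theta(1)=1$ and $1\le\Xi(1)\le1+|\mu|(|r_n|+c_0)\eta$. We fix $\eta$, and with it $\theta$, so that

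$$\omega:=\|(\Xi(1)\tilde r,\ r_n)\|<1 .$$

For $\varepsilon>0$, and with $t=\lambda^T\tilde x$, put

$$g(x):=\begin{pmatrix}C\tilde x+\varepsilon\,\Xi(t)\,\tilde r-\mu x_nv\\ (1+\theta(t))\,x_n+\varepsilon\,\Theta(t)\,r_n\end{pmatrix}.$$

Then $g(0)=0$ and $\|g(v,0)\|=\varepsilon\omega$. On the hyperplane $x_n=0$ the Jacobian is

$$A=\begin{pmatrix}C+\varepsilon\kappa\,\tilde r\lambda^T&-\mu v\\ \varepsilon\theta\,r_n\lambda^T&1+\theta\end{pmatrix}.$$

*Step 2: the constant.* We claim that for small $\varepsilon$, uniformly on this hyperplane,

$$A\in\mathcal P_n,\qquad K_I(A)\le\varepsilon^{-1}\|(v,0)\|+O(1). \tag{5.1}$$

Let $\gamma_0=\{1,\dots,n-1\}$. If $\gamma\not\supseteq\gamma_0$, then $\det A_{\gamma\gamma}$ is positive at $\varepsilon=0$, and $\theta$ ranges over a compact interval. So this minor stays positive for small $\varepsilon$, and $J_\gamma(A)^{-1}=O(1)$.

The two remaining minors are $\det A_{\gamma_0\gamma_0}=\varepsilon\kappa$ and $\det A=\varepsilon(1+\theta)\hat\kappa$, where

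$$\hat\kappa:=\kappa+\frac{\mu r_n\theta}{1+\theta}\ \ge\ 1+\frac{|\mu|c_0\theta}{1+\theta}.$$

Both are positive, so $A\in\mathcal P_n$.

Now let $\gamma\in\{\gamma_0,\mathcal I\}$ and $J_\gamma(A)z=y$ with $\|y\|\le1$. Put $\xi=\lambda^T\tilde z$. Multiplying the first $n-1$ equations by $\lambda^T$ gives

$$\varepsilon\kappa\xi-\mu z_n=\lambda^T\tilde y .$$

If $\gamma=\gamma_0$, then $z_n=y_n$, and so $\varepsilon\kappa\xi=\ell(y)$. If $\gamma=\mathcal I$, then $z_n=(y_n-\varepsilon\theta r_n\xi)/(1+\theta)$, and so

$$\varepsilon\hat\kappa\,\xi=\ell(y)-\frac{\mu\theta\,y_n}{1+\theta}.$$

In both cases $|\varepsilon\xi|\le1$. The equations then show that $z_n$ and $C\tilde z$ are $O(1)$. Since $\tilde z=\xi v+C\tilde z$, we get $\|z\|\le\varepsilon^{-1}\|(v,0)\|+O(1)$. With Lemma 2.1, this proves (5.1).

*Step 3: the violation.* Let $Y\subseteq\mathbb R^{n-1}$ be a compact box containing $0$ and $v$. Since $\omega<1$, (5.1) allows us to fix $\varepsilon$ so small that the Jacobians on $Y\times\{0\}$ are P-matrices and

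$$\max_{x\in Y\times\{0\}}K_I(g'(x))\,\|g(v,0)\|<\|(v,0)\| .$$

By continuity, both properties persist on $Q=Y\times[-\varepsilon',\varepsilon']$ for some $\varepsilon'>0$. For large $m$ put

$$x^*=m\mathbf 1,\qquad\mathcal D=x^*+Q,\qquad f(x)=\Delta^{-1}g(x-x^*),\qquad\hat x=x^*+(v,0).$$

Then $\mathcal D\subseteq\mathbb R_+^n$, the point $x^*$ solves $NCP(f)$, and $h_\Delta(\hat x)=g(v,0)$. Also $K_\Delta(f'(u))=K_I(g'(u-x^*))$. So (1.1) fails. □

## 6. CONCLUDING REMARKS

On a box, and under the determinant condition (3.2), the error of an approximate solution of $NCP(f)$ is a convex combination of solutions of linear systems, each formed from one Jacobian. We close with the scope of this result.

- Theorems 3.5, 5.2 and 5.3 give two equivalences for the bound (1.1), understood for all smooth mappings with bounded P-matrix Jacobians and a finite constant. For an orthant-monotonic norm, it holds on a closed convex subset of $\mathbb R_+^n$ with interior points if and only if that set is a box. It holds on all boxes if and only if the norm is orthant-monotonic.
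- The optimality in Theorem 3.6 is a worst-case statement, either for a set of Jacobians and a residual tolerance or for all translates of a mapping. Further information about an individual problem, such as the exclusion of states, can give smaller enclosures.
- For general P-matrices, direct evaluation of (3.6) involves exponentially many index sets. For H-matrices one linear system per subbox suffices, but we give no bound on the number of subboxes.
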